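# A Sharp Threshold for Cloud-mediated Synchronization of Linear Agents with Band-limited Eigenvalue Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Namba and Takaba synchronized linear agents with known dynamics through asynchronous accesses to a cloud repository, and left parametric uncertainty open. This paper finds the exact limit of such an extension for one class of uncertainty. The agents have a known input matrix and share a diagonalizable system matrix with known eigenvectors. Its eigenvalues drift with bandwidth $\Omega$, and the worst-case growth rate is $\theta$. Each agent measures its state exactly, but only at its accesses, and any two accesses are at least $h$ apart.

We consider deterministic protocols that leave synchronized agents alone, bounded generic initial states, and any directed graph with a spanning tree. For $\Omega h<\pi$, the optimal exponent of the worst-case synchronization error is $\theta-h^{-1}\log\cot(\Omega h/4)$. For $\theta>0$, the boundary between convergence and divergence is therefore $\cosh(\theta h)\sin(\Omega h/2)=1$. The upper bound uses controllability, a sufficiently small drift amplitude and records of unbounded length. The lower bound needs none of these. With arbitrarily small measurement noise, the worst-case error of unstable agents grows exponentially for all $\Omega,h>0$.

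## 1 Introduction

In cloud-mediated control, agents never talk to each other directly. An agent connects to a repository, reads what its neighbors left there, and decides when to return. Such schemes were designed for single integrators by Nowzari and Pappas [2] and for double integrators by Adaldo et al. [3]. Namba and Takaba [1] treated general linear agents over a directed graph, and proved uniform ultimate boundedness of the synchronization error without Zeno behavior. They named uncertain system matrices as the remaining problem.

Robust synchronization is well studied when relative states are measured continuously [4]. Barkai and Morărescu [5] showed that perturbations of the network, such as delays, distort the common trajectory. The cloud has a further difficulty. Two agents are sampled at different times, so their relative state must be inferred from a model. If the common trajectory grows exponentially, that inference must become exponentially accurate. To the best of our knowledge, no limit on this process has been established.

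In this paper, we will determine the limit when the eigenvalues drift with bandwidth $\Omega$ and accesses are at least $h$ apart. Put

$$
g:=\frac1h\log\cot\frac{\Omega h}{4}\quad(\Omega h<\pi),\qquad g:=0\quad(\Omega h\ge\pi).\tag{1}
$$

Under the assumptions of Section 2, the optimal exponent of the worst-case error is $\theta-g$ (Theorem 1). It depends neither on the graph nor on the number of agents. We give two further lower bounds:

- If the input matrix also drifts and one agent applies no input, every deterministic protocol has a single trajectory on which the corresponding exponent is reached or exceeded (Theorem 2).
- For unstable agents and protocols that leave synchronized agents alone, measurement noise removes the convergent regime (Theorem 3).

Several ingredients are classical. The constant $\cot(\Omega h/4)$ governs the smallest eigenvalue of the prolate matrix [6, 7], and exponentially accurate prediction of band-limited sequences goes back to Rosenblatt [8]. Lemmas 1 and 3 adapt these facts to irregular and incomplete sampling. Our indistinguishability argument resembles the shifting argument for clock synchronization [9], and our controller uses set-membership estimation [10]. The contribution is the matching pair of closed-loop bounds. The main obstacle for the upper bound is that every correction passes through the uncertain dynamics and creates new uncertainty.

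**Notational Conventions:** $\|\cdot\|$ is the Euclidean or induced norm, and $\|f\|_\infty:=\sup_{t\in\mathbb R}|f(t)|$. The class $\mathcal B_\Omega$ consists of the entire functions of exponential type at most $\Omega$ that are bounded on $\mathbb R$. These are the bounded signals with spectrum in $[-\Omega,\Omega]$. A function is called real if it is real on $\mathbb R$. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2 Problem Formulation

### 2.1 Agent Model

Consider $N\ge2$ agents

$$
\dot x_i(t)=A(t)x_i(t)+Bu_i(t),\qquad x_i(t)\in\mathbb R^n .
$$

The matrix $B$ and a real nominal matrix $A=V\operatorname{diag}(\lambda_l)V^{-1}$ are known. Given $d,\Omega>0$, we call a real matrix function $A(\cdot)$ *admissible* if

$$
A(t)=V\operatorname{diag}\big(\lambda_l+a_l(t)\big)V^{-1},\qquad a_l\in\mathcal B_\Omega,\quad \|a_l\|_\infty\le d .
$$

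This includes constant errors in the eigenvalues. Put $\theta:=d+\max_l\operatorname{Re}\lambda_l$. The transition matrix satisfies $\|\Phi(t,s)\|\le Ce^{\theta(t-s)}$ for $t\ge s$. A vector $x$ is *generic* if $V^{-1}x$ has no zero entry.

**Fact 1** ([11]). If an entire function $f$ of exponential type at most $\Omega$ satisfies $|f|\le M$ on the line $\operatorname{Im}z=y$, then $|f(z)|\le Me^{\Omega|\operatorname{Im}z-y|}$ everywhere. If $f\in\mathcal B_\Omega$, then $\dot f\in\mathcal B_\Omega$ and $\|\dot f\|_\infty\le\Omega\|f\|_\infty$.

### 2.2 Communication Model

#### 2.2.1 Cloud Repository

The cloud holds one record per agent and performs no computation. At an access, an agent measures its own state and reads its neighbors' records. It then overwrites its own record, chooses an input to hold, and fixes its next access time. Its first access time is preassigned, and its input is zero until then.

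A *protocol* makes these choices as deterministic functions of what the agent has seen. We do not restrict memory, computation or record length. As in the algorithm of [1], states are measured only at accesses.

#### 2.2.2 Accessibility Graph

Agent $i$ can read the record of agent $j$ when $(j,i)$ is an edge of a fixed directed graph $\mathcal G$, which the designer knows.

**Assumption 1.**

(i) $\mathcal G$ has a directed spanning tree.

(ii) In every run, any two accesses, including the first ones, are at least $h>0$ apart.

Item (ii) is not imposed in [1]. It is our quantitative form of asynchrony: the cloud serves one agent at a time and has service time $h$.

Induction on the accesses gives the following fact.

**Fact 2.** Fix a run of a protocol. Suppose that another system, driven by the inputs of this run, yields the same measurements at its access times in $[0,T]$. Then the protocol produces the same access times and inputs on $[0,T]$ for both systems.

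### 2.3 Problem Description

Fix $R>0$ and define the worst-case error

$$
\mathcal E(t):=\sup\ \max_{i,j}\|x_i(t)-x_j(t)\|.
$$

The supremum is over admissible $A(\cdot)$ and generic initial states of norm at most $R$. The inner maximum is comparable, up to factors depending on $N$, to the error $\|\delta(t)\|$ of [1].

Steering every agent to the origin would be a trivial solution. To exclude it, call a protocol *non-invasive* if all inputs vanish whenever $A(\cdot)$ is admissible and constant and the agents start at one common generic state.

**Problem 1.** Given $\epsilon>0$, find a non-invasive protocol for which $\mathcal E$ is bounded and $\limsup_{t\to\infty}\mathcal E(t)\le\epsilon$.

The next assumption is used only for the upper bound.

**Assumption 2.** We have $dh<\pi/2$. Moreover, there is $C$ with the following property. For every admissible $A(\cdot)$ and every starting time, any state $z$ can be steered to $0$ by an input of norm at most $C\|z\|$ that is constant on each of $n$ consecutive intervals of length $2h$.

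By continuity, this holds for all small $d$ if the pair $(e^{2hA},\int_0^{2h}e^{At}B\,dt)$ is controllable. For controllable $(A,B)$, that condition excludes only a discrete set of values of $h$.

## 3 Cloud-mediated Synchronization under Drift

We first show how a drift can hide a synchronization error. We then design a protocol and prove that the two bounds meet.

### 3.1 Lower Bound

**Lemma 1.** There is an absolute constant $C_0\ge1$ with the following property. Let $T\ge h$, let the times $t_k\in[0,T]$ be at least $h$ apart, and let $y_k\in[-1,1]$. Then some real $f\in\mathcal B_\Omega$ satisfies $f(t_k)=y_k$ for all $k$ and

$$
\|f\|_\infty\le\Lambda(T):=C_0(T/h)^3e^{gT}.
$$

*Proof.* Rescale time so that $h=1$. We may assume $\Omega\le\pi$. There are at most $2T$ nodes. It therefore suffices to find a function of norm at most $CT^2e^{gT}$ that equals $1$ at one given node and $0$ at the others. Translate that node to $0$, and let $J$ be the set of integers in the translated interval. Then $p:=|J|-1\le T$.

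Suppose that $P(\phi)=\sum_{k\in J}w_ke^{ik\phi}$ satisfies $|P|\le1$ on $[-\Omega,\Omega]$. The function $|P(\phi)|^2+|P(-\phi)|^2$ is a polynomial of degree at most $p$ in $\cos\phi$. Hence it is a polynomial of degree at most $2p$ in $y=\sin(\phi/2)/\sin(\Omega/2)$, bounded by $2$ for $|y|\le1$.

By Chebyshev's extremal inequality, it is at most $2(|y|+\sqrt{y^2-1})^{2p}$ for $|y|\ge1$. Since $|y|\le1/\sin(\Omega/2)$, it is at most $2\cot(\Omega/4)^{2p}$ for all real $\phi$. Consequently $|w_0|\le\sqrt2e^{gT}$.

By the Hahn–Banach and Riesz theorems, the functional $P\mapsto w_0$ is represented by a measure $\mu$ on $[-\Omega,\Omega]$ of total variation at most $\sqrt2e^{gT}$. The function $\ell(z)=\int e^{iz\phi}d\mu(\phi)$ equals $1$ at $0$ and vanishes on $J\setminus\{0\}$.

Round each nonzero node $t_k$ toward zero to an integer $n_k$. The $n_k$ are distinct elements of $J\setminus\{0\}$. Put

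$$
f(z):=\ell(z)\prod_{t_k\ne0}\frac{1-z/t_k}{1-z/n_k}.
$$

This function is entire of exponential type at most $\Omega$, and it has the required values. On the line $\operatorname{Im}z=1$, the product has modulus at most

$$
\prod_k\Big(1+\frac1{|z-n_k|}\Big)\le e^{4+2\log T}.
$$

Fact 1 gives $\|f\|_\infty\le CT^2e^{gT}$. Finally, replace $f(z)$ by $(f(z)+\overline{f(\bar z)})/2$. ∎

Call a real matrix $A_*$ and a real vector $v$ a *reference pair of rate* $\theta_*$ if $e^{-\theta_*t}\|e^{A_*t}v\|$ stays between two positive constants for $t\ge0$. Every real matrix, diagonalizable or not, belongs to such a pair with $\theta_*$ equal to its spectral abscissa. One takes for $v$ a nonzero real or imaginary part of a corresponding eigenvector.

**Lemma 2.** Let $(A_*,v)$ be a reference pair of rate $\theta_*$. Suppose that a protocol applies zero inputs when $A(t)\equiv A_*$ and all agents start at $v$. Fix $\rho>0$. Then for every $T\ge h$ there are a real $\psi\in\mathcal B_\Omega$ with $\|\dot\psi\|_\infty\le\rho$, and initial states in $[\tfrac12,2]v$, such that the agents with $A(t)=A_*+\dot\psi(t)I$ satisfy

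$$
\|x_1(T)-x_2(T)\|\ge cT^{-3}e^{(\theta_*-g)T}.
$$

The constant $c$ is independent of $T$.

*Proof.* Consider the accesses in $[0,T]$ of the reference run. By Lemma 1, choose $f$ equal to $1$ at the accesses of agent 1 and to $0$ at all other accesses. Put

$$
\rho':=\min\{\rho/\Omega,\,1/4\},\qquad \sigma:=\rho'/\Lambda(T),\qquad \psi:=-\sigma f .
$$

Then $\|\psi\|_\infty\le\rho'$, and $\|\dot\psi\|_\infty\le\rho$ by Fact 1. With zero inputs, the drifting system has the solutions

$$
x_1(t)=e^{\psi(t)+\sigma}e^{A_*t}v,\qquad x_i(t)=e^{\psi(t)}e^{A_*t}v\quad(i\ge2).\tag{2}
$$

At each access in $[0,T]$, the accessing agent measures exactly $e^{A_*t}v$. By Fact 2, (2) is the closed-loop trajectory on $[0,T]$. Hence

$$
\|x_1(T)-x_2(T)\|\ge e^{-1/4}\sigma\|e^{A_*T}v\|,
$$

which proves the claim. ∎

**Remark 1.** The control law of [1] applies zero inputs to synchronized agents with the nominal matrix. Thus Lemma 2 covers, with $A_*=A$, every implementation of it that satisfies Assumption 1(ii) and waits for its neighbors' first records.

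**Remark 2.** The number $\sigma$ does not depend on $v$. Scaling $v$ by $1/\sigma$ therefore gives an initial mismatch of order one that grows unnoticed to order $e^{\theta_*T}$. So when $\theta>0$, no non-invasive protocol has an error bound depending only on the initial mismatch, as the bound in [1] does. This holds for every $\Omega>0$, and it is why Problem 1 bounds the initial states themselves.

### 3.2 Controller Design

From here through Lemma 4, we rescale time so that $h=1$, and we assume $\Omega<\pi$. Put

$$
\alpha_0:=\frac{\pi-\Omega}2,\qquad g_0:=\alpha_0\tan\frac{\alpha_0}2>0 .
$$

The next lemma shows that samples determine the drift at rate $g$ in the middle of the observation window, and at a positive rate at its edge.

**Lemma 3.** Let $f$ be entire, with $f(0)=0$, $\dot f\in\mathcal B_\Omega$ and $\|\dot f\|_\infty\le1$. Let $2\le p\le s$. The following hold with $C$ depending only on $\Omega$.

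(i) If $f$ vanishes at all but $q$ of the integers in $[s-p,s+p]$, then $|f(s)|\le s(Cp)^{q+5}e^{-2gp}$.

(ii) If $f$ vanishes at all but $q$ of the integers in $[s-p,s]$, then $|f(s)|\le s(Cp)^{q+5}e^{-g_0p}$.

*Proof.* The function $F(z):=f(z)/z=\int_0^1\dot f(uz)\,du$ belongs to $\mathcal B_\Omega$ and has norm at most $1$. It has all the zeros of $f$ except possibly $0$.

For $b\ge1$ and $\alpha\in(0,\pi)$, put $z(\zeta):=s+b(\cos\zeta-\cos\alpha)$. On the strip $0\le\operatorname{Re}\zeta\le\pi$ we have $|\operatorname{Im}\cos\zeta|\le\operatorname{Re}\sin\zeta$. By Fact 1, $F(z(\zeta))e^{-\Omega b\sin\zeta}$ is bounded by $1$ there.

For finitely many zeros $x=z(\beta)$ with $0<\beta<\pi$, divide this function by the factors $\sin\frac{\zeta-\beta}2\big/\sin\frac{\zeta+\beta}2$. Each factor has modulus $1$ on the boundary of the strip and at infinity. The maximum principle at $\zeta=\alpha$ gives

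$$
\log|F(s)|\le\Omega b\sin\alpha-\sum_xG(x),\qquad 
G(z(\beta)):=\log\left|\frac{\sin\frac{\alpha+\beta}2}{\sin\frac{\alpha-\beta}2}\right| .\tag{3}
$$

Direct computation gives $0\le G(x)\le\log(2b/|x-s|)$ and $(x-s)\,dG=b\sin\alpha\,d\beta$. Thus $G$ decreases away from $s$ on each side. Integration by parts shows that its integral between $s$ and $x=z(\beta)$ equals

$$
|x-s|\,G(x)+b\,|\beta-\alpha|\sin\alpha .\tag{4}
$$

In (3), use the integer zeros in the given interval at distance at least $1$ from $s$. By monotonicity, replacing the sum by the integral over that interval costs at most $2\log(eb)$ on each side. Each of the at most $q+1$ missing zeros costs at most $\log(2b)$. The total cost is at most $(q+5)\log(eb)$.

For (i), take $\alpha=\pi/2$ and $b=p/\sin(\Omega/2)$. The endpoints $s\mp p$ correspond to $\beta=(\pi\pm\Omega)/2$, where $G=g$. By (4), the integral is $2gp+\Omega b$.

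For (ii), take $\alpha=\alpha_0$ and $b=p/(1+\cos\alpha_0)$. The endpoint $s-p$ corresponds to $\beta=\pi$, where $G=0$. The integral is $b(\pi-\alpha_0)\sin\alpha_0=\Omega b\sin\alpha_0+g_0p$.

Substitution in (3) proves both claims. ∎

We now specify the protocol. Fix $0<\gamma<g$, and choose $\eta\in(0,1)$ so that

$$
\gamma(1+\eta)<g(1-\eta),\qquad \gamma\eta<g_0 .\tag{5}
$$

Label the agents so that agent 1 is the root of a spanning tree and every parent precedes its children. Put $L:=2(n+1)(N-1)$ and $T_r:=\lceil T_0(1+\eta)^r\rceil$. Choose the integer $T_0\ge2$ so large that $T_{r+1}\ge T_r+L$ for all $r\ge0$.

**Algorithm 1.**

1. In epoch $r$, agent $i\ge2$ accesses the cloud at $t_r^-,t_r^-+2,\dots,t_r^+$, where $t_r^-:=T_r+2(n+1)(i-2)$ and $t_r^+:=t_r^-+2n$.
2. The root accesses the cloud at all other nonnegative integers. It applies no input, and its record lists all its measurements.
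3. At $t_r^-$, agent $i$ copies from its parent, into its own record, the root's measurements taken before $T_r$.
4. It selects, by any fixed rule, a *model*: an admissible $\hat A(\cdot)$ and a state $\hat x_i(0)$. Together with $\hat x_1(0)=x_1(0)$ and its past inputs, the model must reproduce the copied measurements and all its own measurements so far. It prefers a model with $\hat x_i(0)=x_1(0)$ if there is one.
5. It applies the $n$ input values of least norm that give $\hat x_i(t_r^+)=\hat x_1(t_r^+)$. It then applies zero input until the next epoch.

The true system is always a possible model, and Assumption 2 makes Step 5 feasible. All accesses occur at distinct integers, and the root's accesses are at most $2$ apart. If the agents start at a common state, the preference in Step 4 keeps every input zero. Hence the protocol is non-invasive.

### 3.3 Analysis of Bounded Synchronization

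**Lemma 4.** Under Assumptions 1 and 2, Algorithm 1 gives

$$
\|x_i(t)-x_1(t)\|+\|u_i(t)\|\le Ce^{(\theta-\gamma)t}\qquad(t\ge0),
$$

uniformly over admissible $A(\cdot)$ and generic initial states of norm at most $R$.

*Proof.* Fix $i\ge2$, and put $\xi:=x_i-x_1$. Hats refer to the model selected in epoch $r$. We write $M_r$ for factors $\exp(O(\log^2T_r))$ that are uniform over all runs.

*Accuracy of the model.* Put

$$
f_l(t):=\int_0^t(\hat a_l-a_l),\qquad D(t):=V\operatorname{diag}(e^{f_l(t)})V^{-1}.
$$

Then $\hat x_1=Dx_1$. Since $x_1(0)$ is generic, $e^{f_l}=1$ at the root's accesses before $T_r$. Between consecutive such accesses, $f_l$ changes by at most $4d<2\pi$. Hence $f_l=0$ at all of them.

In particular, $f_l$, $D$ and $D^{-1}$ are uniformly bounded on $[0,T_r+L]$. Moreover, $f_l$ vanishes at all but $O(\log T_r)$ of the integers in this interval. Apply Lemma 3 to $f_l/(2d)$, with $p=T_r-\tau$ in (i) and $p=\tau$ in (ii). This gives

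$$
\|I-D(\tau)^{-1}\|\le
\begin{cases}
M_re^{-2g(T_r-\tau)},&T_r/2\le\tau\le T_r,\\
M_re^{-g_0T_r},&T_r\le\tau\le T_r+L .
\end{cases}\tag{6}
$$

When $T_r-\tau<2$, the first bound follows from boundedness alone.

*Error identity.* Let $s\le t_r^-$ be an access of agent $i$, so that $\hat x_i(s)=x_i(s)$. We have $D(t)^{-1}\hat\Phi(t,\tau)=\Phi(t,\tau)D(\tau)^{-1}$. For $t\in[t_r^-,t_r^+]$, variation of constants therefore gives

$$
\begin{aligned}
\xi(t)-D(t)^{-1}\hat\xi(t)={}&\Phi(t,s)\big(I-D(s)^{-1}\big)x_i(s)\\
&+\int_s^t\Phi(t,\tau)\big(I-D(\tau)^{-1}\big)Bu_i(\tau)\,d\tau .
\end{aligned}\tag{7}
$$

*Induction.* Define

$$
E_r:=e^{-\theta t_r^+}\|\xi(t_r^+)\|,\qquad U_r:=\sup_{t_r^-\le t<t_r^+}e^{-\theta t}\|u_i(t)\| .
$$

We claim that there are constants $K\ge R$ and $C_1$ such that, for all $r$,

$$
E_r\le Ke^{-\gamma T_{r+1}},\qquad U_r\le C_1Ke^{-\gamma T_r}.\tag{8}
$$

Let $r$ be large, and assume (8) for the earlier epochs. Let $k$ be the first index with $T_k\ge T_r/2$, and take $s=t_k^-$ in (7). Then $1\le k<r$ and $s\le(1+\eta)T_r/2+O(1)$. Also,

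$$
e^{-\theta s}\|x_i(s)\|\le C(R+E_{k-1})\le CK .
$$

Stop the integral in (7) at $t_r^-$, and let $S_r$ be the supremum over $t\in[t_r^-,t_r^+]$ of $e^{-\theta t}$ times the norm of the resulting right-hand side. By (6) and (8),

$$
S_r\le M_rK\Big(e^{-g(1-\eta)T_r}+C_1\sum_{j=k}^{r-1}e^{-2g(T_r-T_j)-\gamma T_j}\Big).
$$

The sum has a bounded number of terms, and the last one is the largest. Its exponent is

$$
-\Big(\gamma+\frac{(2g-\gamma)\eta}{1+\eta}\Big)T_r+O(1).
$$

By (5), both this rate and $g(1-\eta)$ strictly exceed $\gamma(1+\eta)$. Hence $S_r=o(1)\,Ke^{-\gamma T_{r+1}}$, where $o(1)$ does not depend on $K$.

At $t=t_r^-$, identity (7) bounds $\hat\xi(t_r^-)$. Assumption 2 then gives

$$
U_r\le C_2(E_{r-1}+S_r),
$$

with $C_2$ independent of $K$ and $C_1$. Choosing $C_1=2C_2$ proves the second inequality in (8) for large $r$.

At $t=t_r^+$ we have $\hat\xi=0$. Thus (6) and (7) give

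$$
E_r\le S_r+M_re^{-g_0T_r}U_r .
$$

Since $g_0>\gamma\eta$, this proves the first inequality in (8) for large $r$.

How large $r$ must be does not depend on $K$. In each of the finitely many earlier epochs, $\|\hat\xi(t_r^-)\|\le\|x_i(t_r^-)\|+CRe^{\theta t_r^-}$. So the inputs and states in those epochs are uniformly bounded, and a large $K$ starts the induction.

Finally, $e^{-\theta t}\|\xi(t)\|\le C(E_{r-1}+U_r)$ on $[t_{r-1}^+,t_r^+]$. Together with (8) and $t_r^+\le T_r+L$, this proves the lemma. ∎

We return to a general service time $h$.

**Theorem 1.** Let Assumption 1 hold, and define $g$ by (1).

(i) Every non-invasive protocol satisfies
$$\liminf_{t\to\infty}\frac1t\log\mathcal E(t)\ge\theta-g .$$

(ii) Under Assumption 2, for every $\varepsilon>0$ there is a non-invasive protocol with $\mathcal E(t)\le Ce^{(\theta-g+\varepsilon)t}$.

Consequently, Problem 1 has no solution if $\theta>g$. If $\theta<g$ and Assumption 2 holds, it has a solution whose error and inputs decay exponentially. For $\theta>0$, the condition $\theta<g$ is equivalent to

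$$
\Omega h<\pi\quad\text{and}\quad\cosh(\theta h)\,\sin\frac{\Omega h}2<1 .\tag{9}
$$

*Proof.* For (i), take $0<\rho<d$, $A_*=A+(d-\rho)I$, and a generic $v$ with $\|v\|\le R/2$. This is a reference pair of rate $\theta-\rho$. The drifts and initial states in Lemma 2 are among those that define $\mathcal E$. Apply that lemma and let $\rho\to0$.

For (ii), use Lemma 4 with $\gamma>g-\varepsilon$ if $\Omega h<\pi$, and use zero inputs otherwise. Condition (9) follows from $\cosh(gh)=1/\sin(\Omega h/2)$. ∎

**Remark 3.** The boundary case $\theta=g$ is not decided here. As $\Omega\to0$ we have $g\to\infty$. So constant errors in the eigenvalues can be overcome at every service time for which Assumption 2 holds.

### 3.4 Uncertain Input Matrix and Measurement Noise

The bad drift in Lemma 2 depends on $T$. If $B$ may also drift, one drift suffices, and non-invasiveness can be replaced by the presence of a leader. In [1], any agent without neighbors is such a leader.

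**Theorem 2.** Let $(A_*,v)$ be a reference pair of rate $\theta_*$. Consider any protocol satisfying Assumption 1(ii) in which agent 1 never applies an input. Fix $v_2,\dots,v_N\in\mathbb R^n$ and $\rho>0$. Then there are a real $\psi\in\mathcal B_\Omega$ and $\sigma\in\mathbb R$, with $\|\psi\|_\infty\le\rho$ and $|\sigma|\le\rho$, for which the following holds. The agents with matrices $(A_*+\dot\psi I,\ e^{\psi}B)$, started at $x_1(0)=e^{\psi(0)+\sigma}v$ and $x_i(0)=e^{\psi(0)}v_i$, satisfy

$$
\limsup_{t\to\infty}\frac1t\log\|x_1(t)-x_2(t)\|\ge\theta_*-g .
$$

*Proof.* The variables $y_i:=e^{-\psi}x_i$ obey the fixed system $(A_*,B)$, and $y_1(t)=e^\sigma e^{A_*t}v$. Suppose that we add $\varepsilon$ to $\sigma$, and add to $\psi$ a function that equals $-\varepsilon$ at the accesses of agent 1 in $[0,T]$ and $0$ at the other accesses there. By Fact 2, the access times, the inputs and $y_2$ are unchanged on $[0,T]$.

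Put $\tau_r:=2^rh$ and $\varepsilon_r:=2^{-r}\rho/\Lambda(\tau_r)$ for $r\ge1$. Start from $(\psi,\sigma)=(0,0)$. At stage $r$, use Lemma 1 to make the above change with $T=\tau_r$ and $\varepsilon=\pm\varepsilon_r$. This changes $\psi$ by at most $2^{-r}\rho$, so the construction converges with $\|\psi\|_\infty,|\sigma|\le\rho$.

The value $y_2(\tau_r)$ is the same for both signs, at all later stages, and in the limit. Since $\sum_{j>r}\varepsilon_j\le\varepsilon_r/2$, the two signs confine the final $\sigma$ to two intervals in $[-2\rho,2\rho]$ that are at least $\varepsilon_r$ apart. Throughout one of these intervals,

$$
\|e^\sigma e^{A_*\tau_r}v-y_2(\tau_r)\|\ge\tfrac12e^{-2\rho}\varepsilon_r\|e^{A_*\tau_r}v\| .
$$

Choose the corresponding sign at every stage. In the limit, $\|x_1(\tau_r)-x_2(\tau_r)\|\ge c\,\tau_r^{-4}e^{(\theta_*-g)\tau_r}$ for all $r$. ∎

The last result shows that exact measurement, assumed in [1] and in Algorithm 1, is essential. Here $B$ is again known and constant.

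**Theorem 3.** In the setting of Lemma 2, suppose that $\theta_*>0$ and that each measurement may have an error of norm at most $\nu>0$. There is $\varpi\in(0,1)$, depending only on $\Omega$, $h$ and $\theta_*$, such that the conclusion of Lemma 2 holds, for suitable measurement errors, with the lower bound

$$
\|x_1(T)-x_2(T)\|\ge cT^{-1/2}e^{\varpi\theta_*T}.
$$

In particular, if $\theta>0$, then $\mathcal E$, taken also over the measurement errors, grows exponentially for every non-invasive protocol and all $\Omega,h>0$.

*Proof.* Let $t_k$ be the access times in $[0,T]$ of the noise-free reference run. For real $w_k$, put

$$
F(\phi):=\sum_kw_ke^{i\phi(T-t_k)},\qquad m:=\max_{[-\Omega,\Omega]}|F|,\qquad W:=\sum_k|w_k|e^{\theta_*(T-t_k)} .
$$

Then $|F|\le W$ on the half-plane $\operatorname{Im}\phi\ge-\theta_*$. Slit this half-plane along $[-\Omega,\Omega]$. The harmonic measure of the slit, extended by $1$ on the slit, is at least some $\varpi\in(0,1)$ on $[-2\pi/h,2\pi/h]$. The two-constants theorem [12] gives $|F|\le m^\varpi W^{1-\varpi}$ on that interval.

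For exponents at least $h$ apart, Ingham's inequality [13] states that $\sum w_k^2\le C\int_{-2\pi/h}^{2\pi/h}|F|^2$. Hence

$$
\sum_k|w_k|\le C\sqrt T\,m^\varpi W^{1-\varpi}.\tag{10}
$$

Let $\rho'$ be as in Lemma 2, and let $\nu'>0$ be small. Let $\mathcal K$ be the set of vectors $(\psi(t_k)+\nu_k)_k$ such that $|\nu_k|\le\nu'e^{-\theta_*t_k}$ and

$$
\psi(t)=\operatorname{Re}\int_{-\Omega}^{\Omega}e^{i\phi(T-t)}d\mu(\phi)
$$

for a complex measure $\mu$ of total variation at most $\rho'$. This set is compact and convex. By (10), its support function at $w$ satisfies

$$
\begin{aligned}
\rho'm+\nu'e^{-\theta_*T}W&\ge(\rho'm)^\varpi(\nu'e^{-\theta_*T}W)^{1-\varpi}\\
&\ge\sigma\sum_k|w_k|,\qquad \sigma:=cT^{-1/2}e^{-(1-\varpi)\theta_*T}.
\end{aligned}
$$

We take $c$ small enough that $\sigma\le1/4$. Thus $\mathcal K$ contains every vector with entries in $[-\sigma,\sigma]$.

Choose $\psi$ from the representation of the vector that is $-\sigma$ at the accesses of agent 1 and $0$ at the others. At every access, the state in (2) then differs from the reference state by at most $C\nu'$. For small $\nu'$, measurement errors of norm at most $\nu$ cancel this difference. Fact 2 applies, and the error at time $T$ is at least $c\,\sigma e^{\theta_*T}$.

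The last assertion follows with the reference pair from the proof of Theorem 1(i) and $\rho<\min\{d,\theta\}$. ∎

## 4 Numerical Example

Take the oscillators of [1], with $B=I$, and let their damping and frequency drift:

$$
A(t)=\begin{bmatrix}p(t)&-w(t)\\ w(t)&p(t)\end{bmatrix},\qquad p(t)^2+(w(t)-0.4)^2\le0.05^2 .
$$

Let $\Omega=2$, so that $\theta=d=0.05$.

Assumption 2 holds for $h\le1.55$. Indeed, during one hold interval the state rotates through at most $0.45\cdot3.1<\pi/2$. The complex gain of a held input therefore has real part bounded away from zero.

The following values are computed from Theorem 1 and hold on every graph with a spanning tree.

| $h$ | $g$ | Optimal exponent $\theta-g$ |
|---|---|---|
| 0.5 | 2.730 | −2.680 |
| 1.0 | 0.605 | −0.555 |
| 1.496 | 0.050 | 0.000 |
| 1.55 | 0.013 | +0.037 |

In the last row, the cloud can sample the drift faster than its Nyquist rate, since $1.55<\pi/\Omega\approx1.571$. Bounded synchronization is nevertheless impossible, because the agents can separate faster than the samples reveal their separation.

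## 5 Concluding Remarks

For a known input matrix, exact measurements and band-limited eigenvalue drift, we have determined the optimal worst-case exponent of non-invasive cloud-mediated synchronization under Assumptions 1 and 2. For unstable agents, (9) describes how far the scheme of [1] can be extended, apart from the boundary case.

Algorithm 1 is an existence result. It relays the root's whole measurement history, and Theorem 3 shows that no non-invasive protocol retains its guarantee for unstable agents under noise. The lower bounds also apply to larger uncertainty classes, but we have no matching upper bound when the eigenvectors or the input matrix drift. It also remains open whether the threshold can be reached with the fixed-length records of [1].
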